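\documentclass{article}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\newtheorem*{ass}{Assumption (A)}
\theoremstyle{remark}
\newtheorem{rmk}[thr]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thr]{Definition}
\newtheorem{exe}[thr]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tE}{\widetilde{E}}

\title{A reverse inequality for repulsive optimal transport,\\
uniform in the number of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Pascale and Pinheiro bounded the integral cost of $N$-marginal transport with a repulsive interaction from below in terms of the supremal cost. For the Coulomb interaction their bound is at most a fraction of order $N^{-3}$ of the supremal cost. We prove a reverse inequality whose constants depend neither on $N$, nor on the interaction, nor on the metric space. It states that the supremal cost, computed with doubled distances, exceeds the integral cost by at most a square-root remainder. The factor two, the leading coefficient and the order of the remainder are optimal. For doubling interactions this determines the supremal cost up to constants, and characterizes the classes of marginals on which the two costs are comparable.
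\end{abstract}

\section{The problem and the results}

Let $(X,d)$ be a Polish space, $\rho\in\PP(X)$ and $N\ge2$. We write $\Pi(\rho)$ for the set of probability measures on $X^N$ with all marginals equal to $\rho$. Throughout, $h:[0,\infty)\to[0,\infty]$ is continuous, non-increasing, and finite on $(0,\infty)$. The main example is the Coulomb interaction $h(t)=1/t$. For $L\ge1$ put
\[
c^{(L)}(x_1,\dots,x_N)=\sum_{1\le i<j\le N}h\big(L\,d(x_i,x_j)\big),\qquad c=c^{(1)}.
\]

\begin{df}
The integral and supremal transport costs of $\rho$ are
\[
\C(\rho)=\inf_{\lambda\in\Pi(\rho)}\int c\dd\lambda,\qquad
\C_\infty^{(L)}(\rho)=\inf_{\lambda\in\Pi(\rho)}\|c^{(L)}\|_{L^\infty(\lambda)},\qquad
\C_\infty=\C_\infty^{(1)}.
\]
Its concentration function and its critical radius are
\[
\kappa_\rho(\alpha)=\sup_{z\in X}\rho(\overline B(z,\alpha)),\qquad
r_\rho=\sup\big(\{0\}\cup\{\alpha>0:\kappa_\rho(\alpha)\le1/N\}\big).
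\]
\end{df}

Clearly $\C(\rho)\le\C_\infty(\rho)$. A reverse inequality asserts that a plan which is cheap on average can be traded for a plan, with the same marginals, which is cheap almost everywhere. De Pascale and Pinheiro \cite[Theorem 2.3]{DP} proved that
\begin{equation}\label{eq:DP}
\C(\rho)\ge h(2\alpha_N)\,\frac{N\kappa_\rho(\alpha_N)-1}{N(N-1)},
\qquad \alpha_N=h^{-1}\Big(\frac{\C_\infty(\rho)}{N(N-1)}\Big).
\end{equation}
They take $h$ positive and decreasing and, if $h(0)=\infty$, assume that all atoms of $\rho$ have mass less than $1/N$. Their argument follows only the closest pair of points in a configuration, and so it deteriorates as $N$ grows. For $h(t)=1/t$ the right-hand side of \eqref{eq:DP} is at most $\C_\infty(\rho)/(2N^2(N-1))$, whatever $\rho$ is.

Our main result, Theorem \ref{thr:main}, removes this loss:
\[
\C(\rho)\ \ge\ \C_\infty^{(2)}(\rho)-8\sqrt{h(r_\rho)\,\C_\infty^{(2)}(\rho)}.
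\]
For the Coulomb interaction, on any Polish space and for any $N$, it gives
\begin{equation}\label{eq:coulomb}
\C(\rho)\ge\frac12\,\C_\infty(\rho)-\sqrt{\frac{32\,\C_\infty(\rho)}{r_\rho}} .
\end{equation}
Section \ref{sec:main} contains the proof, the comparison with \eqref{eq:DP}, and examples showing sharpness. In Section \ref{sec:doubling} we show that $\C_\infty(\rho)$ is comparable to $\C(\rho)+h(r_\rho)$, uniformly in $X$, $N$ and $\rho$, exactly when $h$ is doubling. Section \ref{sec:classes} treats classes of marginals. For instance, the Coulomb costs satisfy $\C_\infty(\rho)\le1540\,\C(\rho)$ for every log-concave density, in every dimension and for every $N$.

\subsection{Earlier work}

Reverse inequalities were first studied for attractive costs. Bouchitt\'e, Jimenez and Rajesh \cite{BJR} bounded $\mathcal W_\infty$ by a power of $\mathcal W_p$ when one marginal has a density bounded from below on a Lipschitz domain. Jylh\"a and Rajala \cite{JR} treated general non-decreasing costs, and showed that such a bound holds precisely when the fixed marginal has compact and connected support.

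The repulsive case was introduced in \cite{DP}, which also contains sharper bounds for $N=2$ and uses the radius $r_\rho$ in that case. One ingredient of \cite{DP} is a result of Colombo, Di Marino and Stra \cite[Theorem 4.1]{CDS}, which we quote in the form of \cite[Proposition 2.15]{DP}.

\begin{thr}[\cite{CDS}]\label{thr:CDS}
If $\kappa_\rho(\alpha)\le1/N$, then some $\lambda\in\Pi(\rho)$ is concentrated on the set $\{\min_{i\ne j}d(x_i,x_j)\ge\alpha\}$.
\end{thr}

More recently, De Pascale, Nenna and Pinheiro \cite{DNP} extended the $\mathcal W_\infty$--$\mathcal W_p$ estimate, and the separation of repulsive minimizers from the diagonal, to problems with moment constraints. We know of no earlier improvement of \eqref{eq:DP}.

Our proof borrows several ideas. Plans with a variable number of particles are the subject of grand-canonical optimal transport \cite{DLN}. Exchange arguments that rule out close pairs appear in \cite{BCD,CDS}. Building a convex decomposition by treating one linear functional at a time is standard, see \cite{CV}, and so is the greedy closest-pair matching, see \cite{RT}. The idea of patching two solutions along alternating cycles by means of the ``gasoline puzzle'' is due to Berger, Bonifaci, Grandoni and Sch\"afer \cite{BBGS}, and Lemma \ref{lem:gas} is a version of their argument.

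\section{Main theorem}\label{sec:main}

The radius $r_\rho$ is finite, every open ball of radius $r_\rho$ has mass at most $1/N$, and $\kappa_\rho(\alpha)>1/N$ for all $\alpha>r_\rho$. From now on we work under the following hypothesis.

\begin{ass}
$h(r_\rho)<\infty$.
\end{ass}

\begin{rmk}\label{rmk:A}
This follows from the hypothesis of \cite{DP}. Indeed, if $r_\rho=0$, there are balls $\overline B(z_k,1/k)$ of mass greater than $1/N$. They all meet a fixed compact set of mass greater than $1-1/N$. Hence a subsequence of $(z_k)$ converges, and its limit is an atom of mass at least $1/N$.

Under (A) all the transport costs are finite. If $r_\rho=0$ this is because $h$ is bounded, and otherwise it follows from Theorem \ref{thr:CDS}.
\end{rmk}

\begin{thr}\label{thr:main}
Let $X$ be a Polish space, $N\ge2$ and $\rho\in\PP(X)$, and assume \textup{(A)}. Then
\begin{equation}\label{eq:main}
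\C(\rho)\ \ge\ \C_\infty^{(2)}(\rho)-8\sqrt{h(r_\rho)\,\C_\infty^{(2)}(\rho)}.
\end{equation}
\end{thr}

The right-hand side is positive when $\C_\infty^{(2)}(\rho)>64\,h(r_\rho)$. In the remaining range the supremal cost is at most that of boundedly many pairs at distance $r_\rho$. There we use an elementary count, which refines the one in \cite[Theorem 2.10]{DP}.

\begin{prop}\label{prop:ball}
For every $\alpha>0$ we have $\C(\rho)\ge h(2\alpha)\,(N\kappa_\rho(\alpha)-1)$. Moreover, $\C_\infty(\rho)\ge h(2r_\rho)$.
\end{prop}

\begin{proof}
Let $\lambda\in\Pi(\rho)$, and let $k(x)$ be the number of coordinates of $x$ in a closed ball $B$ of radius $\alpha$. Then $\int k\dd\lambda=N\rho(B)$ and $c\ge h(2\alpha)\binom k2\ge h(2\alpha)(k-1)$. This gives the first claim. If $\alpha>r_\rho$, choose $B$ with $N\rho(B)>1$. Then $\lambda(k\ge2)>0$, so $\C_\infty(\rho)\ge h(2\alpha)$. Now let $\alpha\downarrow r_\rho$.
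\end{proof}

The choice $\alpha=\alpha_N$ already gives \eqref{eq:DP} without its denominator $N(N-1)$. For the Coulomb cost that bound is still at most $\C_\infty(\rho)/(2N)$, because of the factor $N(N-1)$ inside the level $\alpha_N$. Theorem \ref{thr:main} removes this factor as well.

\begin{cor}\label{cor:level}
Let $\alpha>0$ satisfy $h(\alpha)\le\C_\infty^{(2)}(\rho)/100$. Then
\[
\C(\rho)\ge
\begin{cases}
\frac15\,\C_\infty^{(2)}(\rho)&\text{if }N\kappa_\rho(\alpha)\le1,\\[2pt]
h(2\alpha)\,(N\kappa_\rho(\alpha)-1)&\text{if }N\kappa_\rho(\alpha)>1.
\end{cases}
\]
\end{cor}

\begin{proof}
In the first case $r_\rho\ge\alpha$, so $h(r_\rho)\le\C_\infty^{(2)}(\rho)/100$ and \eqref{eq:main} applies. The second case is Proposition \ref{prop:ball}.
\end{proof}

Two examples show in what sense \eqref{eq:main} is sharp.

\begin{exe}[The leading coefficient and the remainder]\label{exe:two}
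Let $X=\{0,1\}\subset\R$, $h(t)=(1-t)_+$ and $\rho(\{1\})=(1-\epsilon)/N$, with $0<\epsilon<1$. Then $r_\rho=0$ and $h(r_\rho)=1$. Under any plan, all coordinates vanish with probability at least $\epsilon$. Hence $\C_\infty^{(L)}(\rho)=\binom N2$ for every $L$. The plan which puts one randomly chosen coordinate at $1$ with probability $1-\epsilon$, and none otherwise, has cost $\binom N2-(1-\epsilon)(N-1)$. Therefore
\[
\frac{\C_\infty^{(L)}(\rho)-\C(\rho)}{\sqrt{h(r_\rho)\,\C_\infty^{(L)}(\rho)}}\ge(1-\epsilon)\sqrt{\frac{2(N-1)}N}.
\]
Letting $N\to\infty$ and $\epsilon\to0$, we see that the coefficient $1$ and the order of the remainder in \eqref{eq:main} are optimal, even if a larger dilation is allowed. The best constant in place of $8$ lies in $[\sqrt2,8]$. We do not determine it.
\end{exe}

\begin{exe}[The dilation]\label{exe:star}
Let $t>0$ and $X=\{o,e_1,\dots,e_N\}$, with $d(o,e_i)=t$ and $d(e_i,e_j)=2t$ for $i\ne j$. For $0<\epsilon<1/N$ put $\rho(\{o\})=\epsilon$ and $\rho(\{e_i\})=(1-\epsilon)/N$. Then $r_\rho=t$. To obtain a plan, list the $e_i$ in random order and, with probability $N\epsilon$, replace a random one of them by $o$. On the other hand, every plan charges configurations containing $o$. Thus
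\begin{equation}\label{eq:star}
\C(\rho)\le\binom N2h(2t)+\epsilon N^2h(t),\qquad \C_\infty^{(L)}(\rho)\ge(N-1)\,h(Lt).
\end{equation}
Given $1\le L<2$, take $t=1$, $\epsilon=N^{-3}$, and $h$ equal to $1$ on $[0,L]$ with $h(2)=0$. Then $\C(\rho)\le1/N$ and $h(r_\rho)=1$, while $\C_\infty^{(L)}(\rho)\ge N-1$. So for $L<2$, bounds on $\C(\rho)$ and $h(r_\rho)$ give no bound on $\C_\infty^{(L)}(\rho)$ that is uniform in $N$.
\end{exe}

\begin{rmk}
Adding $\delta e^{-t}$ to $h(t)$ changes all quantities in these examples by at most $N^2\delta$. The conclusions therefore persist among the positive, strictly decreasing interactions of \cite{DP}. Sharpness refers here to the class of all $X$ and $h$. We do not claim that the factor $\frac12$ in \eqref{eq:coulomb} is optimal for the Coulomb cost.
\end{rmk}

We turn to the tools for the proof. The main work is on a finite space. By duality it suffices to find, for each function $u$, one cheap configuration on which the sum of $u$ is at least $N\int u\dd\rho$. We will obtain it by mixing two configurations from the support of an auxiliary optimal plan.

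\begin{df}
A \emph{configuration} $x$ is a finite set of particles, each with a position in $X$. Different particles may share a position, and $|x|$ is their number. For a non-increasing $f:[0,\infty)\to[0,\infty)$ and $p\in x$, put
\[
E_f(x)=\sum_{\{p,q\}}f(d(p,q)),\quad
\tE_f(x)=\sum_{\{p,q\}}f(2d(p,q)),\quad
V_f(p,x)=\sum_{q\in x\setminus\{p\}}f(d(p,q)).
\]
The first two sums run over unordered pairs of distinct particles of $x$. For any function $w$ on a finite set and any subset $z$, we write $w(z)=\sum_{p\in z}w(p)$.
\end{df}

The first lemma bounds the dilated energy of a mixture of two configurations by an additive quantity.

\begin{lem}\label{lem:match}
Let $x,y$ be configurations, disjoint as sets of particles, and let $f$ be as above. There are a partial matching between $x$ and $y$ and a function $w:x\cup y\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $w(x)=E_f(x)$, and $w(p)\le V_f(p,x)$ for $p\in x$. The same holds for $y$.
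\item[(ii)] $E_f(z\cap x)+E_f(z\cap y)\le w(z)$ for every $z\subset x\cup y$.
\item[(iii)] $\tE_f(z)\le w(z)$ for every $z\subset x\cup y$ that contains no matched pair.
\end{enumerate}
\end{lem}

\begin{proof}
Match a closest pair $(x_1,y_1)\in x\times y$, then a closest pair $(x_2,y_2)$ among the remaining particles, and so on until $x$ or $y$ is exhausted. Give the unmatched particles the subsequent indices. Define
\[
w(x_j)=\sum_{i<j}f(d(x_i,x_j)),\qquad w(y_j)=\sum_{i<j}f(d(y_i,y_j)).
\]
Properties (i) and (ii) are immediate.

In (iii), $z$ has at most one particle of each index. Consider two of its particles, with indices $i<j$. By symmetry, suppose that the second is $x_j$. If the first is $y_i$, the greedy choice gives $d(x_i,y_i)\le d(x_j,y_i)$, and hence $d(x_i,x_j)\le2d(y_i,x_j)$. So whether the first particle is $x_i$ or $y_i$, the pair contributes at most $f(d(x_i,x_j))$ to $\tE_f(z)$. The pairs whose later particle is $x_j$ thus contribute at most $w(x_j)$.
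\end{proof}

We will use two such matchings at once. The next lemma lets us respect one of them exactly, and the other with at most one exception. Given a permutation $\pi$ of $[N]=\{1,\dots,N\}$, an \emph{exit} of $I\subset[N]$ is an index $i\in I$ with $\pi(i)\notin I$.

\begin{lem}\label{lem:gas}
Let $\pi$ be a permutation of $[N]$, let $a,b:[N]\to\R$ with $|b(i)|\le\beta$ for all $i$, and let $\theta\in[0,1]$. There is a set $I\subset[N]$ with at most one exit such that
\[
a(I)\ge\theta\,a([N]),\qquad b(I)\le\theta\,b([N])+\beta.
\]
\end{lem}

\begin{proof}
Write $\bar a=a([N])$ and $\bar b=b([N])$. If $\bar a\le0\le\bar b$, take $I=\emptyset$. If $\bar b\le0\le\bar a$, take $I=[N]$. The case $\bar a,\bar b<0$ follows from the case $\bar a,\bar b>0$: apply the latter to $(-a,-b,1-\theta)$ and take the complement, which has the same number of exits.

So let $\bar a,\bar b>0$, and put $e=a/\bar a-b/\bar b$. Then $e([N])=0$. List the cycles $\gamma$ of $\pi$ in non-increasing order of $e(\gamma)$, so that every initial group of cycles has non-negative sum.

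On a cycle $\gamma$ the numbers $e(i)-e(\gamma)/|\gamma|$ sum to zero. Traverse $\gamma$ along $\pi$, starting just after a place where their running sum is minimal. Then all their partial sums are non-negative, so all partial sums of $e$ along $\gamma$ are at least $\min\{0,e(\gamma)\}$.

Concatenate these lists, and let $I_k$ consist of the first $k$ indices. Each $I_k$ has at most one exit and satisfies $e(I_k)\ge0$. Take $I=I_k$ with $k$ minimal such that $a(I_k)\ge\theta\bar a$. If $k=0$ we are done. Otherwise $b(I_{k-1})/\bar b\le a(I_{k-1})/\bar a<\theta$, and so $b(I_k)\le\theta\bar b+\beta$.
\end{proof}

The square root in \eqref{eq:main} comes from the cost of adding one particle when the interaction is bounded.

\begin{lem}\label{lem:add}
Let $H>0$ and let $f:[0,\infty)\to[0,H]$ be non-increasing. Let $z',z''$ be disjoint configurations with $E_f(z')+E_f(z'')\le Q$. For any $p\in X$, the number $v=\sum_{q\in z'\cup z''}f(2d(p,q))$ satisfies
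\[
(v-H)^2\le H^2+4HQ.
\]
\end{lem}

\begin{proof}
Put $g(q)=f(2d(p,q))$. Since $d(q,q')\le2\max\{d(p,q),d(p,q')\}$, we have
\[
f(d(q,q'))\ge\min\{g(q),g(q')\}\ge g(q)g(q')/H.
\]
Expanding the square gives $g(z')^2\le Hg(z')+2HE_f(z')$, and likewise for $z''$. Hence $v^2\le2g(z')^2+2g(z'')^2\le2Hv+4HQ$.
\end{proof}

We can now prove the theorem on finite spaces.

\begin{prop}\label{prop:finite}
Let $X$ be finite and $h$ bounded. Let $r\ge0$ be such that all open balls of radius $r$ have $\rho$-mass at most $1/N$. Suppose that $H,M>0$ satisfy
\[
h(r)\le H,\qquad \C(\rho)+8\sqrt{HM}\le M.
\]
Then some $\lambda\in\Pi(\rho)$ is concentrated on $\{c^{(2)}\le M\}$.
\end{prop}

\begin{proof}
Put $\Lambda=2\sqrt{HM}$, so that
\begin{equation}\label{eq:Lambda}
\Lambda^2=4HM,\qquad \C(\rho)+4\Lambda\le M.
\end{equation}
Split $h=h_1+h_2$, where $h_1=\min\{h,H\}$ and $h_2=(h-H)_+$. Both parts are non-increasing, and $h_2$ vanishes on $[r,\infty)$.

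\medskip
\emph{Step 1: an auxiliary problem.}
We allow configurations of any size, in which some particles are \emph{marked}. Let $x^\circ$ be the set of unmarked particles of $x$, and let $n(x)$ be the number of marked ones. Define
\[
\Psi(x)=E_{h_2}(x)+E_{h_1}(x^\circ)+\Lambda\,n(x)+2\Lambda\,(N-|x|)_+ .
\]
Thus a marked particle pays the flat price $\Lambda$ in place of its $h_1$-interactions, and a missing particle costs $2\Lambda$. For $p\in x$ put
\[
m(p,x)=V_{h_2}(p,x)+
\begin{cases}
V_{h_1}(p,x^\circ)&\text{if $p$ is unmarked},\\
\Lambda&\text{if $p$ is marked}.
\end{cases}
\]
Deleting $p$ changes $\Psi$ by $-m(p,x)$ if $|x|>N$, and by $2\Lambda-m(p,x)$ if $|x|\le N$.

Up to relabelling, there are finitely many marked configurations with at most $N$ particles at each point. Consider the probability laws on this set under which the expected number of particles at each $\xi\in X$ is $N\rho(\{\xi\})$. They form a compact set, and we let $P$ minimize $\int\Psi\dd P$ on it. Every plan in $\Pi(\rho)$, with no marks, is a competitor. Hence
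\begin{equation}\label{eq:P}
\int\Psi\dd P\le\C(\rho).
\end{equation}
We claim that for every $x$ in the support of $P$ and every $p\in x$,
\begin{equation}\label{eq:m}
m(p,x)\le3\Lambda,\qquad\text{and}\qquad m(p,x)\le\Lambda\ \text{ if }|x|>N.
\end{equation}

Suppose first that no other particle of $x$ lies in the open ball $B(p,r)$. Then $V_{h_2}(p,x)=0$. If $p$ is marked, $m(p,x)=\Lambda$. If not, marking it changes $\Psi$ by $\Lambda-m(p,x)$, which is non-negative by minimality.

Otherwise $r>0$ and $x$ has at least two particles in $B(p,r)$. The expected number of particles in this ball is at most $1$, so some $y$ in the support of $P$ has none there. Delete $p$ from $x$, and add it to $y$ as a marked particle. The addition raises $\Psi(y)$ by at most $\Lambda$. Performing this move on equal small portions of the masses of $x$ and $y$ gives another admissible law. By minimality, the deletion lowers $\Psi(x)$ by at most $\Lambda$. This proves \eqref{eq:m}.

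\medskip
\emph{Step 2: reduction to two configurations.}
It suffices to find, for each $u:X\to\R$, a configuration $\hat z$ such that
\begin{equation}\label{eq:goal}
|\hat z|=N,\qquad u(\hat z)\ge N\int u\dd\rho,\qquad \tE_h(\hat z)\le M.
\end{equation}
Indeed, by the separation theorem in $\R^X$, the measure $N\rho$ is then a convex combination of counting measures of $N$-particle configurations with $\tE_h\le M$. Listing their particles in uniformly random order gives the required plan.

Fix $u$, and note that \eqref{eq:goal} is unaffected by adding a constant to $u$. Since $\int|x|\dd P=N$, either all configurations in the support of $P$ have exactly $N$ particles, or some have more. In the first case we change nothing.

In the second case, among those with more than $N$ particles choose one for which the $N$-th largest value of $u$, counted with multiplicity, is maximal. Normalize $u$ so that this value is $0$. Let $x^*$ consist of $N$ particles of that configuration with the largest values of $u$. By \eqref{eq:m},
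\begin{equation}\label{eq:reserve}
|x^*|=N,\qquad u(p)\ge0\ \text{ and }\ V_{h_2}(p,x^*)\le\Lambda\quad\text{for all }p\in x^*.
\end{equation}
Now trim every configuration of the support that has more than $N$ particles, keeping $N$ with the largest values of $u$. The deleted particles have $u\le0$. So trimming does not decrease $u(x)$, and it increases neither $\Psi$ nor $m$.

In both cases, consider the convex hull in $\R^2$ of the points $(u(x),\Psi(x))$, where $x$ runs over the resulting configurations. It contains their barycentre under $P$. The lowest point of the hull on the vertical line through the barycentre lies on a segment joining two of these points, possibly equal. In view of \eqref{eq:P}, we obtain marked configurations $x,y$ and $\theta\in[0,1]$ with
\begin{equation}\label{eq:xy}
\theta u(x)+(1-\theta)u(y)\ge N\int u\dd\rho,\qquad
\theta\Psi(x)+(1-\theta)\Psi(y)\le\C(\rho).
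\end{equation}
Both have at most $N$ particles, and $m\le3\Lambda$ on both. If either has fewer than $N$ particles, then we are in the second case and $x^*$ is defined. Taking copies, we regard $x$, $y$ and $x^*$ as disjoint sets of particles.

\medskip
\emph{Step 3: mixing $x$ and $y$.}
Apply Lemma \ref{lem:match} to $(x^\circ,y^\circ,h_1)$ and to $(x,y,h_2)$. Call the matchings $\mathcal M_1,\mathcal M_2$ and the weights $w_1,w_2$. Pad $x$ and $y$ with formal \emph{blanks} to obtain sets $\bar x,\bar y$ of size $N$. Put $u=0$ on blanks, and define
\[
W(p)=\begin{cases}
w_2(p)+w_1(p)&\text{if $p$ is an unmarked particle},\\
w_2(p)+\Lambda&\text{if $p$ is a marked particle},\\
2\Lambda&\text{if $p$ is a blank}.
\end{cases}
\]
By Lemma \ref{lem:match}(i) and the bound on $m$, we have $W(\bar x)=\Psi(x)$, $W(\bar y)=\Psi(y)$ and $0\le W\le3\Lambda$.

Extend $\mathcal M_1$ and $\mathcal M_2$ arbitrarily to perfect matchings between $\bar x$ and $\bar y$. Label the elements so that the extension of $\mathcal M_2$ consists of the pairs $(x_i,y_i)$. The extension of $\mathcal M_1$ then consists of the pairs $(x_i,y_{\pi(i)})$ for some permutation $\pi$. Let $I$ be given by Lemma \ref{lem:gas} with
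\[
a(i)=u(x_i)-u(y_i),\qquad b(i)=W(x_i)-W(y_i),\qquad\beta=3\Lambda,
\]
and put $\bar z=\{x_i:i\in I\}\cup\{y_i:i\notin I\}$. By \eqref{eq:xy},
\[
u(\bar z)\ge N\int u\dd\rho,\qquad W(\bar z)\le\C(\rho)+3\Lambda.
\]
The set $\bar z$ contains no pair of $\mathcal M_2$. Each pair of $\mathcal M_1$ in $\bar z$ comes from an exit of $I$, so there is at most one. If there is one, mark one of its two particles, which raises the total weight by at most $\Lambda$. Then discard the blanks, and call the resulting marked configuration $z$.

Put $Q=w_1(z^\circ)$. The set $z^\circ$ contains no pair of $\mathcal M_1$, so Lemma \ref{lem:match} gives
\begin{equation}\label{eq:Q}
\tE_{h_1}(z^\circ)\le Q,\qquad E_{h_1}(z^\circ\cap x)+E_{h_1}(z^\circ\cap y)\le Q.
\end{equation}
The same lemma gives $\tE_{h_2}(z)\le w_2(z)$. Using \eqref{eq:Lambda}, we conclude that
\begin{equation}\label{eq:budget}
\tE_{h_2}(z)+Q+\Lambda\,n(z)+2\Lambda\,(N-|z|)\le W(\bar z)+\Lambda\le M.
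\end{equation}

\medskip
\emph{Step 4: restoring the number of particles.}
If $|z|=N$, put $\hat z=z$. Otherwise go through the particles $q\in z$ one at a time, and assign to each a nearest particle $q^*\in x^*$ among those not yet assigned. This leaves a set $R\subset x^*$ of $N-|z|$ unassigned particles.

For $p\in R$ and $q\in z$ we have $d(q,q^*)\le d(q,p)$, and so $d(p,q^*)\le2d(p,q)$. The particles $q^*$ are distinct and lie outside $R$. Hence \eqref{eq:reserve} yields
\[
\sum_{q\in(z\cup R)\setminus\{p\}}h_2(2d(p,q))\le V_{h_2}(p,x^*)\le\Lambda\qquad\text{for }p\in R.
\]
Let $\hat z=z\cup R$, with all particles of $R$ marked. Then $\tE_{h_2}(\hat z)\le\tE_{h_2}(z)+\Lambda|R|$ and $n(\hat z)=n(z)+|R|$.

In either case $|\hat z|=N$, $\hat z^\circ=z^\circ$ and $u(\hat z)\ge u(z)=u(\bar z)\ge N\int u\dd\rho$. Writing $n=n(\hat z)$, we get from \eqref{eq:budget}
\begin{equation}\label{eq:budget2}
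\tE_{h_2}(\hat z)+Q+\Lambda n\le M.
\end{equation}

\medskip
\emph{Step 5: the flat price covers the true cost.}
Suppose that $n\ge1$, and let $p\in\hat z$ be marked. Put $v=\sum_{q\in z^\circ}h_1(2d(p,q))$. By \eqref{eq:budget2} and \eqref{eq:Lambda},
\[
0\le4HQ\le\Lambda^2-4H\Lambda n.
\]
In particular $4Hn\le\Lambda$. Lemma \ref{lem:add} and \eqref{eq:Q} now give
\[
(v-H)^2\le H^2+\Lambda^2-4H\Lambda n\le(\Lambda-2Hn)^2,
\]
and so $v\le\Lambda-(2n-1)H$. The pairs formed by $p$ and the other marked particles contribute at most $(n-1)H$ to $\tE_{h_1}(\hat z)$. Thus all pairs containing $p$ together contribute at most $\Lambda$.

With \eqref{eq:Q} this gives $\tE_{h_1}(\hat z)\le Q+\Lambda n$, which also holds when $n=0$. By \eqref{eq:budget2}, $\tE_h(\hat z)\le M$. This proves \eqref{eq:goal}.
\end{proof}

It remains to pass from finite spaces to Polish spaces.

\begin{proof}[Proof of Theorem \ref{thr:main}]
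Let $H>h(r_\rho)$ and $M>0$ satisfy $\C(\rho)+8\sqrt{HM}<M$. We show that $\C_\infty^{(2)}(\rho)\le M$. This suffices: if \eqref{eq:main} failed, we could choose such $H$ and $M$ with $M$ slightly smaller than $\C_\infty^{(2)}(\rho)$.

Fix $\lambda\in\Pi(\rho)$ with $\int c\dd\lambda+8\sqrt{HM}<M$. For $\epsilon>0$ the function $h_\epsilon(t)=h(t+2\epsilon)$ is bounded. By separability there are distinct points $p_1,\dots,p_k$ and a Borel partition $A_0,\dots,A_k$ of $X$ such that
\[
A_j\subset B(p_j,\epsilon)\ \ (j\ge1),\qquad
\rho(A_0)\le\min\{\epsilon,1/N\},\qquad N^3h(2\epsilon)\rho(A_0)\le\epsilon.
\]
Form a finite metric space $Y$ by adding to $\{p_1,\dots,p_k\}$ a new point $p_0$. We place it at the same distance from all the others, larger than both $r_\rho$ and their diameter. Define $T:X\to Y$ by $T=p_j$ on $A_j$, and put $\rho_\epsilon=T_\sharp\rho$ and $r=(r_\rho-\epsilon)_+$.

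The preimage of an open ball of radius $r$ in $Y$ lies either in $A_0$ or in an open ball of radius $r_\rho$. Its mass is therefore at most $1/N$. Also $h_\epsilon(r)\le h(r_\rho)<H$.

For $\xi,\eta\notin A_0$ we have $|d(T\xi,T\eta)-d(\xi,\eta)|\le2\epsilon$, and so $h_\epsilon(d(T\xi,T\eta))\le h(d(\xi,\eta))$. Under any plan in $\Pi(\rho)$, some coordinate lies in $A_0$ with probability at most $N\rho(A_0)$. It follows that the image of $\lambda$ in $Y^N$ has $h_\epsilon$-cost at most $\int c\dd\lambda+\epsilon$.

For small $\epsilon$, Proposition \ref{prop:finite} thus gives $\gamma_\epsilon\in\Pi(\rho_\epsilon)$ such that
\[
\sum_{i<j}h\big(2d(y_i,y_j)+2\epsilon\big)\le M\qquad\text{for $\gamma_\epsilon$-a.e.\ }y.
\]
Lift it to
\[
\lambda_\epsilon=\sum_{y:\,\gamma_\epsilon(\{y\})>0}\gamma_\epsilon(\{y\})\bigotimes_{i=1}^N\rho\big(\,\cdot\mid T^{-1}(y_i)\big)\in\Pi(\rho).
\]
For $\delta>0$ the set $F_\delta=\{x\in X^N:\sum_{i<j}h(2d(x_i,x_j)+\delta)\le M\}$ is closed, and $\lambda_\epsilon(F_\delta)\ge1-N\epsilon$ whenever $6\epsilon\le\delta$.

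Since $\Pi(\rho)$ is narrowly compact, $\lambda_\epsilon$ converges to some $\lambda_0\in\Pi(\rho)$ along a sequence $\epsilon\to0$. By the portmanteau theorem, $\lambda_0(F_\delta)=1$ for every $\delta>0$. Letting $\delta\downarrow0$ and using the continuity of $h$, we obtain $c^{(2)}\le M$ $\lambda_0$-almost everywhere.
\end{proof}

\section{The case of doubling interactions}\label{sec:doubling}

We call $h$ \emph{doubling}, with constant $D\ge1$, if $h(t)\le D\,h(2t)$ for all $t>0$. The Riesz interaction $h(t)=t^{-s}$, $s>0$, is doubling with $D=2^s$. This condition is exactly what is needed to remove the dilation at the price of a constant.

\begin{thr}\label{thr:doubling}
The following are equivalent.
\begin{enumerate}
\item[(i)] $h$ is doubling.
\item[(ii)] There is $K<\infty$ such that $\C_\infty(\rho)\le K\big(\C(\rho)+h(r_\rho)\big)$ for all $X$, $N$ and $\rho$ satisfying \textup{(A)}.
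\end{enumerate}
If $h$ is doubling with constant $D$, then
\begin{equation}\label{eq:twosided}
\max\Big\{\C(\rho),\frac{h(r_\rho)}D\Big\}\ \le\ \C_\infty(\rho)\ \le\ D\big(2\,\C(\rho)+64\,h(r_\rho)\big).
\end{equation}
\end{thr}

\begin{proof}
Assume (i), and write $S=\C_\infty^{(2)}(\rho)$. Since $8\sqrt{h(r_\rho)S}\le S/2+32\,h(r_\rho)$, Theorem \ref{thr:main} gives $S\le2\,\C(\rho)+64\,h(r_\rho)$. Also $\C_\infty(\rho)\le DS$. This proves the upper bound in \eqref{eq:twosided}, and hence (ii). The lower bound follows from $\C\le\C_\infty$ and Proposition \ref{prop:ball}.

Assume (ii). Fix $N\ge K+2$, apply (ii) to Example \ref{exe:star}, and let $\epsilon\to0$ in \eqref{eq:star}. For every $t>0$ we get
\[
(N-1)\,h(t)\le K\binom N2h(2t)+K\,h(t).
\]
Therefore $h(t)\le K\binom N2h(2t)$.
\end{proof}

\begin{rmk}
For $h(t)=1/t$ we have $\C_\infty^{(2)}=\C_\infty/2$, so \eqref{eq:main} becomes \eqref{eq:coulomb}. Corollary \ref{cor:level} says that either $\C(\rho)\ge\C_\infty(\rho)/10$, or
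\[
\C(\rho)\ge\frac{\C_\infty(\rho)}{400}\Big[N\kappa_\rho\Big(\frac{200}{\C_\infty(\rho)}\Big)-1\Big]>0.
\]
Inequality \eqref{eq:DP} has this form with $2N^2(N-1)^2$ in place of $400$, and $N(N-1)$ in place of $200$.
\end{rmk}

\section{Classes of marginals}\label{sec:classes}

Even for the Coulomb cost with $N=2$, no inequality $\C_\infty(\rho)\le K\,\C(\rho)$ holds for all $\rho$; see \cite[Example 1.3]{DP}. Sufficient conditions for it in that setting are given in \cite[Section 4]{DP}. Estimate \eqref{eq:twosided} yields a necessary and sufficient condition, which allows $X$ and $N$ to vary within the class.

\begin{thr}\label{thr:class}
Let $h$ be doubling, and let $\mathfrak R$ be a family of triples $(X,N,\rho)$ satisfying \textup{(A)}. There is $K$ with $\C_\infty(\rho)\le K\,\C(\rho)$ on $\mathfrak R$ if and only if there is $K'$ with $h(r_\rho)\le K'\,\C(\rho)$ on $\mathfrak R$.

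In particular, let $h(t)=t^{-s}$ and $r_\rho>0$. If $N\kappa_\rho(Lr_\rho)\ge1+\delta$ for some $L\ge1$ and $\delta>0$, then
\begin{equation}\label{eq:class}
\C_\infty(\rho)\le2^{s+1}\Big(1+\frac{32\,(2L)^s}{\delta}\Big)\,\C(\rho).
\end{equation}
\end{thr}

\begin{proof}
The equivalence follows from \eqref{eq:twosided}. Under the last hypothesis, Proposition \ref{prop:ball} with $\alpha=Lr_\rho$ gives $h(r_\rho)\le(2L)^s\,\C(\rho)/\delta$. Insert this in \eqref{eq:twosided}.
\end{proof}

In the three applications below, $h(t)=t^{-s}$ with $s>0$.

\subsection{Log-concave measures}

Radial log-concave densities are treated in \cite[Section 4.1]{DP} for $N=2$ and $s=1$. We need none of these restrictions.

\begin{prop}
If $\rho\in\PP(\R^n)$ has a log-concave density, then for every $N\ge2$
\[
\C_\infty(\rho)\le2^{s+1}\,(1+64\cdot6^s)\,\C(\rho).
\]
For $s=1$ the constant is $1540$.
\end{prop}

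\begin{proof}
We use an inequality of Lov\'asz and Simonovits \cite{LS} (see also \cite{G}). For a log-concave probability density, any Euclidean ball and any $t\ge1$, it states that
\[
1-\rho(\overline B(z,t\alpha))\le\big(1-\rho(\overline B(z,\alpha))\big)^{(t+1)/2}.
\]
By Remark \ref{rmk:A}, $r_\rho>0$. For $L>3$, some closed ball of radius $Lr_\rho/3$ has mass greater than $1/N$. Taking $t=3$ gives
\[
N\kappa_\rho(Lr_\rho)\ge N\big(1-(1-1/N)^2\big)\ge\tfrac32 .
\]
Apply \eqref{eq:class} with $\delta=1/2$, and let $L\downarrow3$.
\end{proof}

\subsection{Uniform discrete measures}

\begin{prop}
Let $q\ge1$ be an integer, and let $\rho$ be uniform on $qN$ distinct points of $X$. Then
\[
\C_\infty(\rho)\le2^{s+1}\,(1+2^{s+5}q)\,\C(\rho).
\]
\end{prop}

\begin{proof}
Small balls contain at most one of the points, so $r_\rho>0$. For $L>1$, the number $N\kappa_\rho(Lr_\rho)$ exceeds $1$ and is a multiple of $1/q$. Apply \eqref{eq:class} with $\delta=1/q$, and let $L\downarrow1$.
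\end{proof}

\subsection{Measures of finite energy}

For a fixed marginal of finite energy, the remainder in \eqref{eq:main} becomes negligible as $N$ grows.

\begin{prop}
If $\iint d(x,y)^{-s}\dd\rho(x)\dd\rho(y)<\infty$, then
\[
\liminf_{N\to\infty}\frac{\C(\rho)}{\C_\infty(\rho)}\ge2^{-s}.
\]
\end{prop}

\begin{proof}
The measure $\rho$ has no atoms, so $r_\rho>0$. Since $\kappa_\rho(\alpha)>0$ for each $\alpha>0$, we have $r_\rho\to0$ as $N\to\infty$. Some closed ball of radius $2r_\rho$ has mass greater than $1/N$. Hence
\[
N^{-2}(4r_\rho)^{-s}\le\iint_{\{d(x,y)\le4r_\rho\}}d(x,y)^{-s}\dd\rho(x)\dd\rho(y)\longrightarrow0,
\]
that is, $h(r_\rho)=o(N^2)$.

Now fix a ball of mass at least $1/2$. Under any plan, it contains at least $N/2$ coordinates with positive probability. Thus $\liminf_N\C_\infty^{(2)}(\rho)/N^2>0$. Divide \eqref{eq:main} by $\C_\infty^{(2)}(\rho)=2^{-s}\C_\infty(\rho)$ and let $N\to\infty$.
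\end{proof}

\begin{thebibliography}{99}

\bibitem{BBGS} A.~Berger, V.~Bonifaci, F.~Grandoni and G.~Sch\"afer, Budgeted matching and budgeted matroid intersection via the gasoline puzzle, \emph{Math. Program.} 128 (2011), 355--372.

\bibitem{BJR} G.~Bouchitt\'e, C.~Jimenez and M.~Rajesh, A new $L^\infty$ estimate in optimal mass transport, \emph{Proc. Amer. Math. Soc.} 135 (2007), 3525--3535.

\bibitem{BCD} G.~Buttazzo, T.~Champion and L.~De Pascale, Continuity and estimates for multimarginal optimal transportation problems with singular costs, \emph{Appl. Math. Optim.} 78 (2018), 185--200.

\bibitem{CV} R.~Carr and S.~Vempala, Randomized metarounding, \emph{Random Structures Algorithms} 20 (2002), 343--352.

\bibitem{CDS} M.~Colombo, S.~Di Marino and F.~Stra, Continuity of multimarginal optimal transport with repulsive cost, \emph{SIAM J. Math. Anal.} 51 (2019), 2903--2926.

\bibitem{DNP} L.~De Pascale, L.~Nenna and I.~Pinheiro, Moment approximations in optimal transport: geometric estimates and a semiclassical limit, arXiv:2611.24688 (2026).

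\bibitem{DP} L.~De Pascale and I.~Pinheiro, Some reverse inequality in optimal mass transportation, arXiv:2601.15218 (2026).

\bibitem{DLN} S.~Di Marino, M.~Lewin and L.~Nenna, Grand-canonical optimal transport, arXiv:2201.06859 (2022).

\bibitem{G} O.~Gu\'edon, Kahane--Khinchine type inequalities for negative exponent, \emph{Mathematika} 46 (1999), 165--173.

\bibitem{JR} H.~Jylh\"a and T.~Rajala, $L^\infty$ estimates in optimal mass transportation, \emph{J. Funct. Anal.} 270 (2016), 4297--4321.

\bibitem{LS} L.~Lov\'asz and M.~Simonovits, Random walks in a convex body and an improved volume algorithm, \emph{Random Structures Algorithms} 4 (1993), 359--412.

\bibitem{RT} E.~M.~Reingold and R.~E.~Tarjan, On a greedy heuristic for complete matching, \emph{SIAM J. Comput.} 10 (1981), 676--681.

\end{thebibliography}
\end{document}
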